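# Estimating Confounding Strength from Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent causal mechanisms, the confounding strength of a high-dimensional linear model can be estimated consistently from proportionally many i.i.d. samples (Rendsburg et al., 2022). We ask how far the i.i.d. assumption can be relaxed. We construct weakly dependent samples from an almost unconfounded model that are exactly indistinguishable from independent samples of an almost purely confounded one. The variances of the $n$ samples in this example differ by a small multiple of $n^{-1/2}$, and we show that this scale is sharp. Below it, the covariance between the norms and the leverages of the samples yields a consistent estimator under unknown homogeneous dependence, without any sparsity. We determine the minimax rate and, for identically distributed samples, largely remove the homogeneity assumption.

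## 1 Introduction

A regression vector mixes the causal effect of the features with the influence of hidden common causes. Confounding strength is the share of the latter. Janzing and Schölkopf (2018b) observed that it can be inferred from observational data if the causal mechanisms are generically oriented, because confounding then tilts the regression vector toward the small eigendirections of the feature covariance. Sampling error causes a similar tilt. Rendsburg et al. (2022) separated the two effects with random matrix theory (RMT) and obtained a consistent estimator when the dimension $d$ is proportional to the sample size $n$. Their correction uses the precise shape of the sampling error, so it rests on the samples being i.i.d.

Observational data often violate this assumption. Suppose we regress a trait on gene expression levels. The participants may be distantly related, share environments, or be processed in common batches. There are $\binom n2$ unknown correlations between them, and those of order $n^{-1/2}$ are no larger than the noise with which they can be measured.

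We show that such correlations can make confounding strength impossible to estimate. Whether they do depends on a surprisingly fine property, namely how closely the *variances* of the samples agree. Our contributions are as follows.

- We construct dependent samples that exactly imitate confounding. In the worst case, no estimator does substantially better than guessing $1/2$. Estimators based on the sample covariance matrix, including the RMT estimator, fail in this way even for identically distributed samples.
- We derive an estimator that corrects for dependence without estimating the correlations. For homogeneous dependence, it shows that consistent estimation is possible if and only if the variances agree up to $o(n^{-1/2})$. Its error bound matches our lower bound up to constants.
- For identically distributed samples, we extend consistency to every well-conditioned dependence structure, except those whose leverages have a limiting distribution with finite Fisher information.

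After reviewing related work in Section 2, we set up the model in Section 3. Section 4 contains the example and the lower bounds, and Section 5 the estimator. Section 6 discusses limitations. Longer proofs are in the appendix.

## 2 Related work

Janzing and Schölkopf (2018a) introduce confounding strength, and Janzing and Schölkopf (2018b) propose the multivariate model used here. Janzing (2019) develops an analogy between confounding and overfitting, and Vankadara et al. (2022) relate confounding strength to causal risk. The closest work is Rendsburg et al. (2022), which proves consistency for i.i.d. samples and leaves rates open. Lee and Ogburn (2021) show that dependence between samples can create spurious associations. We are not aware of earlier lower bounds or consistent estimators for confounding strength under dependence.

Our sampling model is the matrix normal distribution. Efron (2009) points out that correlations between its rows look like correlations between its columns. Our example is an exact causal version of this phenomenon, built on the classical matrix beta distribution (Olkin and Rubin, 1964). Allen and Tibshirani (2012), Zhou (2014), and Chen and Liu (2018) disentangle the two covariances through regularization or sparsity. Atanasov et al. (2024) correct cross-validation for correlated samples in terms of the spectrum of their correlation matrix, which has to be known or estimated separately.

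The deterministic equivalents in Lemma 13 are known, and we derive the form we need by the Gaussian method of Hachem et al. (2008). To our knowledge, the use of norms and leverages to estimate these equivalents is new. Section 5.4 borrows the idea of score matching (Hyvärinen, 2005).

## 3 Preliminaries

### 3.1 The causal model with dependent samples

We observe $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^n$ generated by
$$
X=MZ,\qquad Y=X^T\beta+Z^T\alpha+\varepsilon. \tag{1}
$$
The rows of the confounder matrix $Z\in\mathbb R^{l\times n}$ are independent $\mathcal N(0,T)$ vectors, and $\varepsilon\sim\mathcal N(0,\sigma^2T)$ is independent of $Z$. The mixing matrix $M\in\mathbb R^{d\times l}$ has rank $d$. All parameters are unknown, including the *dependence matrix* $T\in\mathbb R^{n\times n}$.

The case $T=I$ is the model of Rendsburg et al. (2022). In general, sample $i$ follows that model up to the scale factor $\sqrt{T_{ii}}$. Hence all samples have the same causal vector $\beta$, the same regression vector $\tilde\beta=\beta+M^{+T}\alpha$, and the same *confounding strength*
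$$
\zeta=\frac{\|\tilde\beta-\beta\|^2}{\|\beta\|^2+\|\tilde\beta-\beta\|^2}.
$$
Here $M^{+T}$ is the transposed pseudo-inverse. We write $\Sigma=MM^T$, $\hat\Sigma=XX^T/n$, and $\tau=\frac1d\operatorname{Tr}\Sigma^{-1}$. For matrices, $\|\cdot\|$ is the operator norm.

**Assumption 1 (Regular models).** For $h\in(0,1)$, a model is *$h$-regular* if the following hold.

- **(A1)** The mechanisms $\alpha\sim\mathcal N(0,\sigma_\alpha^2I_l)$ and $\beta\sim\mathcal N(0,\sigma_\beta^2I_d)$ are independent of each other and of $(Z,\varepsilon)$. Moreover, $\sigma_\alpha^2+\sigma_\beta^2>0$ and $\sigma^2+l\sigma_\alpha^2\le d(\sigma_\alpha^2+\sigma_\beta^2)/h$.
- **(A2)** $h\le d/n\le1-h$.
- **(A3)** The eigenvalues of $\Sigma$ and $T$ lie in $[h,1/h]$, and the empirical spectral distribution $\nu$ of $\Sigma$ has variance at least $h$.

For $T=I$, these are quantitative versions of the assumptions of Rendsburg et al. For a condition $\mathcal C$ on $T$, we define the minimax risk
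$$
\mathcal R_h(\mathcal C)=\inf_{\hat\zeta}\ \sup\ \mathbb E|\hat\zeta(X,Y)-\zeta|,
$$
where the supremum runs over $h$-regular models satisfying $\mathcal C$. The expectation includes $\alpha$ and $\beta$.

### 3.2 Homogeneous dependence

We will see that the leverage of sample $i$ concentrates around $r_i(g)=[gT(I+gT)^{-1}]_{ii}$ for some $g>0$. This motivates two measures of how much the samples differ from each other.

**Definition 2 (Inhomogeneity).** For $A\in\mathbb R^{n\times n}$, let $\delta(A)^2=\sum_i(A_{ii}-\frac1n\operatorname{Tr}A)^2$. We call $\delta(T)$ the *variance mismatch* and
$$
\Delta(T)=\sup_{g\ge0}\ \delta\big(T(I+gT)^{-1}\big)
$$
the *inhomogeneity* of $T$.

Regular models satisfy $\delta(T)\le\Delta(T)=O(\sqrt n)$, and identically distributed samples have $\delta(T)=0$. Small inhomogeneity requires neither weak nor sparse dependence.

**Lemma 3 (Examples of homogeneous dependence).** Let $T,T'$ be positive definite.

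1. $\Delta$ is invariant under reordering the samples, and $|\Delta(T)-\Delta(T')|\le\|T-T'\|_F$. If the permutations preserving $T$ act transitively on the samples, then $\Delta(T)=0$.
2. If $T_{ij}=t_{|i-j|}$, then $\Delta(T)^2\le4\sum_{k<n}kt_k^2$. This is $o(n)$ for a fixed square-summable sequence.
3. If $T$ is random, its law is invariant under orthogonal conjugation, and $\|T-I\|\le\eta\le1/2$, then $\mathbb E\Delta(T)\le6\eta$.

The proof is in Appendix A.

### 3.3 Tools for Gaussian matrices

Constants $c,C>0$ depend only on $h$. We write $W=O_*(t)$ if, for every $p\geq2$, the norm of $W$ has $L^p$ norm at most $C(h,p)\,t$ for all $n\ge n_0(h,p)$. Such bounds can be added and multiplied.

**Lemma 4 (Standard Gaussian facts).**

1. (Stein, 1981; Pisier, 1986.) In a regular model, let $f(X)$ be weakly differentiable with $f,\nabla f\in L^p$ for some $p\ge2$. Then
$$
\mathbb E[X_{ai}f]=\sum_{b,k}\Sigma_{ab}T_{ik}\,\mathbb E\frac{\partial f}{\partial X_{bk}},
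\qquad
\|f-\mathbb Ef\|_{L^p}\le C(h,p)\big\|\|\nabla f\|_F\big\|_{L^p}.
$$
2. (Davidson and Szarek, 2001; Halko et al., 2011, Proposition A.3.) Let $G$ be an $N\times k$ standard Gaussian matrix with $N\ge k\ge2$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt k+t$ of $\sqrt N$. Moreover,
$$
\mathbb P(\|G^+\|>t)\le\Big(\frac{e\sqrt N}{(N-k+1)t}\Big)^{N-k+1}.
$$

In particular, regular models satisfy $X=O_*(\sqrt n)$ and $\hat\Sigma^{-1}=O_*(1)$.

## 4 Lower bounds for dependent samples

### 4.1 Dependence can exactly imitate confounding

The basic symmetry is easiest to see when $T=I$, $\sigma=0$, and $M$ is a standard Gaussian matrix. Given $M$, the data are independent samples from a confounded model. Given $Z$ instead, the rows of $X$ are independent with covariance $Z^TZ$, and $Z^T\alpha$ is independent noise with covariance $\sigma_\alpha^2Z^TZ$. The same data are therefore dependent samples from an unconfounded model. The next theorem gives a flexible version of this observation.

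**Theorem 5 (Exact imitation).** Let $d<n\le l<L$ and let $M_0\in\mathbb R^{d\times L}$ have rank $d$. Let $U\in\mathbb R^{L\times n}$ and $V\in\mathbb R^{L\times l}$ be uniformly distributed with orthonormal columns, and let $\Pi$ project $\mathbb R^L$ onto its first $l$ coordinates. Consider two random models with $\sigma=0$ and $\sigma_\beta^2=1$:

| Model | Mixing matrix | $\sigma_\alpha^2$ | Dependence matrix |
|---|---|---|---|
| A | $M_0$ | $\theta$ | $\frac Ll\,U^T\Pi U$ |
| B | $\sqrt{L/l}\,M_0V$ | $\frac Ll\,\theta$ | $I$ |

Then $(X,Y)$ has the same law in both, after averaging over $U$ and $V$.

*Proof.* Let $G\in\mathbb R^{L\times n}$ be standard Gaussian and $W=G^TG$. We may take $U=GW^{-1/2}$, which is independent of $W$. Put $B=U^T\Pi U$. Then $W^{1/2}BW^{1/2}=G^T\Pi G$ is Wishart with $l$ degrees of freedom. The matrix $B^{1/2}WB^{1/2}$ has the same eigenvalues, and its law is also invariant under orthogonal conjugation. Hence it has the same Wishart law.

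Let $Z_A$ and $Z_B$ be the confounder matrices of the two models. The Gram matrix $Z_A^TZ_A$ is distributed as $\frac LlB^{1/2}WB^{1/2}$, and thus as the Gram matrix of $\sqrt{L/l}\,VZ_B$. Both $L\times n$ matrices have laws invariant under orthogonal multiplication from the left. By the polar decomposition, $Z_A\overset d=\sqrt{L/l}\,VZ_B$.

Substituting this into (1) replaces $M_0$ by $\sqrt{L/l}\,M_0V$ and $\alpha$ by $\sqrt{L/l}\,V^T\alpha$. The latter vector is $\mathcal N(0,\frac Ll\theta I_l)$ and independent of $V$. ∎

When $l/n$ is a large constant, the dependence matrix of Model A is close to $I$, and the two feature covariances are close to each other. The odds $\zeta/(1-\zeta)$ nevertheless differ by roughly the factor $L/l$, which is arbitrary.

### 4.2 No estimator is consistent

**Theorem 6 (Lower bounds).** Let $d/n\to\gamma\in(0,1)$.

1. For every $\eta>0$, there is an $h>0$ such that
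$$
\liminf_{n\to\infty}\mathcal R_h\big(\|T-I\|\le\eta,\ \Delta(T)\le\eta\big)\ge\tfrac12-\eta.
$$
2. For estimators that depend only on $(XX^T,XY,Y^TY)$, the same bound holds with $\Delta(T)=0$, along powers of two $n$.
3. Fix $h\le\min(\gamma,1-\gamma)/13$. For all large $n$ and all $\eta\in[0,1]$,
$$
\mathcal R_h(\Delta(T)\le\eta)\ge c\,(n^{-1/2}+\eta^2).
$$

The proof in Appendix B uses the two models of Theorem 5 as priors.

In part 1, the correlations between samples and the deviations between their variances both have root mean square $O(\eta/\sqrt n)$. The hard instances have fixed positive prior variances and proportionally many confounders, as in Rendsburg et al. (2022). Part 2 covers their RMT estimator as well as the plug-in estimator of Janzing and Schölkopf (2018b). Any remedy must therefore use more than the sample covariance matrix of $(x,y)$.

## 5 A consistent estimator under unknown dependence

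We now show that the example stops working once the variances agree slightly better. Put
$$
a=n\sigma_\alpha^2,\qquad b=n\sigma_\beta^2,\qquad s=\sigma^2+(l-d)\sigma_\alpha^2.
$$
We call a model *normalized* if $\operatorname{Tr}T=n$ and $a+b=1$. This is no restriction for the analysis. Dividing $T$ by $t=\frac1n\operatorname{Tr}T$ and multiplying $M,\alpha,\sigma$ by $\sqrt t$ preserves the law of $(X,Y,\zeta)$. It changes $\delta$ and $\Delta$ by bounded factors and gives an $h^3$-regular model. Rescaling $Y$ changes neither $\zeta$ nor our estimators.

### 5.1 Dependence enters through a single factor

For $\lambda\in[0,2]$, consider the ridge hat matrix $H_\lambda=\frac1nX^T(\hat\Sigma+\lambda)^{-1}X$, whose diagonal entries are the leverages. Define
$$
\hat u_\lambda=\tfrac1n\operatorname{Tr}H_\lambda,\qquad
\hat q_\lambda=\tfrac1nY^T(I-H_\lambda)Y,\qquad
w_\lambda=\tfrac1n\mathbb E\operatorname{Tr}[T(I-H_\lambda)].
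$$

**Proposition 7 (Estimating equations).** In a normalized regular model,
$$
\hat q_\lambda=\lambda\hat u_\lambda\,b+w_\lambda\big(\tfrac dn-\hat u_\lambda\big)\,a+w_\lambda\,s+O_*(n^{-1/2}),
\qquad
\tfrac1d\operatorname{Tr}\hat\Sigma^{-1}=\frac{\tau}{w_0}+O_*(n^{-1}).
$$

Since $\zeta$ concentrates around $a\tau/(b+a\tau)$, it remains to estimate $w_\lambda$. For independent samples, $w_\lambda=1-\mathbb E\hat u_\lambda$, and $w_0=1-d/n$ is the correction factor of Rendsburg et al. In general, $w_\lambda$ depends on the unknown spectrum of $T$.

### 5.2 Norms and leverages reveal the factor

A sample that happens to be long also tends to have high leverage. Gaussian integration by parts quantifies this effect:
$$
\operatorname{Cov}\big(\|x_i\|^2,(H_\lambda)_{ii}\big)\approx2\mu_\lambda\big(\mathbb E(H_\lambda)_{ii}\big)^2.
$$
The coefficient $\mu_\lambda$ is the same for all samples and determines $w_\lambda$ (Lemmas 13 and 14). If the samples are sufficiently alike, we can estimate this covariance by averaging over $i$. We therefore set
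$$
\hat\mu_\lambda=\frac{\sum_i\|x_i\|^2\big((H_\lambda)_{ii}-\hat u_\lambda\big)}{2\sum_i(H_\lambda)_{ii}^2},
\qquad
\hat w_\lambda=\frac{\hat\mu_\lambda\hat u_\lambda^2+\lambda\hat u_\lambda}{\frac1n\operatorname{Tr}\hat\Sigma}. \tag{2}
$$

**Proposition 8 (Estimation of the correction factor).** In a normalized regular model,
$$
\hat w_\lambda=w_\lambda+O_*\big(n^{-1/2}+\rho(T)\big),
\qquad\text{where}\quad
\rho(T)=\Delta(T)\big(\delta(T)+n^{-1/2}\big).
$$

The signal in (2) comes from fluctuations of $\|x_i\|^2$ of relative size $n^{-1/2}$. This explains why differences in variance of the same size can erase it.

### 5.3 The resulting estimator is minimax optimal

**Definition 9 (Leverage estimator for confounding strength).** Let $(\hat b,\hat a,\hat s)$ solve the linear system
$$
\hat q_\lambda=\lambda\hat u_\lambda\,\hat b+\hat w_\lambda\big(\tfrac dn-\hat u_\lambda\big)\,\hat a+\hat w_\lambda\,\hat s,\qquad\lambda=0,1,2,
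$$
and let $\hat\tau=\hat w_0\frac1d\operatorname{Tr}\hat\Sigma^{-1}$. The *leverage estimator* is
$$
\zeta^{\mathrm{lev}}=\frac{\hat a\hat\tau}{\hat b+\hat a\hat\tau},
$$
clipped to $[0,1]$ and set to $0$ if undefined.

It requires three regressions and no knowledge of $T$ or $h$.

**Theorem 10 (Leverage estimator is consistent).** Every $h$-regular model satisfies
$$
\mathbb E|\zeta^{\mathrm{lev}}-\zeta|\le C\big(n^{-1/2}+\rho(T)\big).
$$

Appendix C proves Propositions 7 and 8, and then deduces the theorem by showing that the linear system is well conditioned.

For identically distributed samples, the estimator is consistent whenever $\Delta(T)=o(\sqrt n)$. By Lemma 3, this includes stationary sequences observed in unknown order, provided their spectral density is bounded above and away from zero.

The theorem also covers dense, unstructured dependence. Take any hard matrix from Theorem 6.1 with small $\eta$ and replace its diagonal entries by their mean. This changes $T$ by at most $\eta$ in Frobenius norm and leaves every off-diagonal entry intact. The new matrix has $\delta=0$ and $\Delta\le2\eta$, so the error drops to $O(n^{-1/2})$.

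**Corollary 11 (Minimax rate and threshold).** Let $d/n\to\gamma\in(0,1)$ and fix $h\le\min(\gamma,1-\gamma)/13$. For large $n$, uniformly in $\eta\in[0,1]$,
$$
\mathcal R_h(\Delta(T)\le\eta)\asymp n^{-1/2}+\eta^2,
\qquad
\mathcal R_h(\rho(T)\le\eta)\asymp n^{-1/2}+\eta.
$$
For every fixed $K>0$ and every sequence $\eta_n\ge0$,
$$
\mathcal R_h\big(\Delta(T)\le K,\ \delta(T)\le\eta_n\big)\to0
\quad\Longleftrightarrow\quad
\eta_n\to0.
$$

*Proof.* The upper bounds follow from Theorem 10 and $\delta\le\Delta$. The lower bounds follow from Theorem 6.3 and two inclusions. The class $\{\rho\le\eta\}$ contains $\{\Delta=0\}$, and it contains $\{\Delta\le\sqrt\eta/2\}$ if $\eta\ge n^{-1/2}$. The last class contains $\{\Delta\le\min(K,\eta_n,1)\}$. ∎

### 5.4 Homogeneity can largely be removed

If $\Delta(T)$ is of order $\sqrt n$, systematic differences between the leverages add noise to (2). We can suppress this noise by applying a function to the leverages that is small but steep where they accumulate. Let $k=\lceil\log n\rceil$ and $\phi(t)=(t,\dots,t^k)^T$. For $H=H_\lambda$, define
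$$
\hat A=\frac1n\sum_i\phi(H_{ii})\phi(H_{ii})^T+\frac Ik,\qquad
\hat v=\frac1n\sum_iH_{ii}^2\phi'(H_{ii}),\qquad
\hat p=\frac1n\sum_i\big(\|x_i\|^2-\operatorname{Tr}\hat\Sigma\big)\phi(H_{ii}).
$$
Let $\zeta^{\mathrm{ad}}$ be the estimator of Definition 9 with $\hat\mu_\lambda$ replaced by
$$
\check\mu_\lambda=\frac{\hat v^T\hat A^{-1}\hat p}{2\,\hat v^T\hat A^{-1}\hat v}.
$$
A distribution has *finite Fisher information* if it has an absolutely continuous density $f$ on $\mathbb R$ with $\int f'^2/f<\infty$.

**Theorem 12 (Consistency under inhomogeneous dependence).** Consider a sequence of $h$-regular models with $T_{ii}=1$ for all $i$. Suppose that, for every $g>0$, no subsequential weak limit of the empirical distribution of $r_1(g),\dots,r_n(g)$ has finite Fisher information. Then $\mathbb E|\zeta^{\mathrm{ad}}-\zeta|\to0$.

The proof is in Appendix D. An atom in each limit, or a jump in its density, suffices. For instance, the theorem applies if an unknown one percent of the samples are mapped to each other by symmetries of $T$. The dependence among the remaining samples is then restricted only by (A3).

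## 6 Discussion

Rendsburg et al. (2022) showed that overfitting can be separated from confounding. We have shown that this extends far beyond independent samples, and that it becomes impossible at a variance mismatch of order $n^{-1/2}$ per sample. Since the imitation is exact, no diagnostic applied to the data can rule it out.

Our results have three limitations. First, the lower bounds use more confounders than samples. The risk close to $1/2$ also uses a small, though constant, signal-to-noise ratio, and Corollary 11 gives the rate when $h$ is fixed. Second, the estimator relies on Gaussianity and on a dependence matrix shared by all exogenous variables. Third, we have not determined whether the exception in Theorem 12 is necessary. It remains open whether one estimator is consistent for all well-conditioned $T$ with unit diagonal.

## A Proof of Lemma 3

**Part 1.** The map $\delta$ is a permutation-invariant seminorm bounded by $\|\cdot\|_F$. The Lipschitz bound follows from
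$$
T(I+gT)^{-1}-T'(I+gT')^{-1}=(I+gT)^{-1}(T-T')(I+gT')^{-1}.
$$
Symmetries of $T$ preserve every function of $T$. If they act transitively, every such function has constant diagonal.

**Part 2.** Let $T'$ be the average of $T$ over cyclic shifts of the samples, so that $\Delta(T')=0$. The $k$-th wrapped diagonal of $T$ has $n-k$ entries $t_k$ and $k$ entries $t_{n-k}$. Hence
$$
\Delta(T)^2\le\|T-T'\|_F^2=\sum_{k=1}^{n-1}\frac{k(n-k)}n(t_k-t_{n-k})^2\le4\sum_{k<n}kt_k^2.
$$
The last claim is Kronecker's lemma.

**Part 3.** For a uniform unit vector $o$ and a traceless symmetric $A$, we have $\mathbb E(o^TAo)^2=2\|A\|_F^2/(n(n+2))$. Conditioning on the eigenvalues of $T$ therefore gives
$$
\mathbb E\,\delta(f(T))\le\sqrt2\,\eta\sup_{[1/2,2]}|f'|.
$$
Now $T(I+gT)^{-1}=\int_g^\infty f_x(T)\,dx$ with $f_x(t)=t^2/(1+xt)^2$. On $[1/2,2]$, we have $|f_x'|\le4(1+x/2)^{-3}$, which integrates to $4$ over $x\ge0$. Thus $\mathbb E\Delta(T)\le4\sqrt2\,\eta\le6\eta$. ∎

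## B Proof of Theorem 6

**The two priors.** Let $\Sigma_0$ have $\lfloor d/2\rfloor$ eigenvalues equal to $1$ and the rest equal to $2$. Apply Theorem 5 with $M_0=(\Sigma_0^{1/2}\ \ 0)$, $l\ge10^4n$, and $L=Nl$ for an integer $N\ge2$. Write $t=\sqrt{n/l}\le0.01$. In the notation of that proof, Model A has
$$
T=(W/L)^{-1/2}\,(G^T\Pi G/l)\,(W/L)^{-1/2}.
$$
By Lemma 4.2, the eigenvalues of $W/L$ and $G^T\Pi G/l$ lie in $[(1-2t)^2,(1+2t)^2]$ with probability at least $1-4e^{-n/2}$. In that case $\|T-I\|\le9t$. Conditioning on the invariant event $\{\|T-I\|\le9t\}$ and using Lemma 3.3 gives
$$
\mathbb P\big(\|T-I\|>9t\ \text{ or }\ \Delta(T)>\eta\big)\le54t/\eta+4e^{-n/2}.
$$

In Model B, the matrix $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ is the upper left $d\times d$ block of $\frac LlVV^T$. By rotation invariance, it has the law of the corresponding block of the matrix $T$ above. Hence $0.91\,\Sigma_0\preceq\Sigma\preceq1.09\,\Sigma_0$ with probability tending to one. The eigenvalues of $\Sigma$ then form two nearly equal groups separated by at least $0.73$, so their variance is at least $0.1$ for large $d$.

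In both models, concentration of Gaussian quadratic forms gives $\zeta/(1-\zeta)=(1+o_P(1))\,\tau\sigma_\alpha^2$. Thus, with probability tending to one uniformly in $l,N,\theta$,
$$
\zeta\le z_A:=\frac{2\theta}{1+2\theta}\ \text{ in Model A},
\qquad
\zeta\ge z_B:=\frac{N\theta}{3+N\theta}\ \text{ in Model B}.
$$

**Reduction.** Suppose that $z_A<z_B$, that $h\le\min(\gamma,1-\gamma)/13$, and that $L\theta\le d/h$. The last condition ensures (A1) in both models. On the events above, both models are $h$-regular with $\|T-I\|\le9t$ and $\Delta(T)\le\eta$.

Let $\zeta'$ be an estimator $\hat\zeta$ clipped to $[z_A,z_B]$. On the same events, the loss of $\hat\zeta$ is at least $\zeta'-z_A$ in Model A and at least $z_B-\zeta'$ in Model B. Both quantities lie in $[0,z_B-z_A]$, and their expectations sum to $z_B-z_A$ by Theorem 5. Therefore
$$
\mathcal R_h\big(\|T-I\|\le9t,\ \Delta(T)\le\eta\big)\ge\frac{z_B-z_A}2\Big(1-\frac{54t}\eta-o(1)\Big). \tag{3}
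$$

**Part 1.** Assume without loss of generality that $\eta<1/2$. Take $\theta=N^{-1/2}$ with $N$ so large that $z_B-z_A\ge1-\eta$. Take $l/n$ to be a constant with $t\le\eta^2/100$. Then $L\theta\le d/h$ for small $h$, and (3) gives the claim.

**Part 2.** For orthogonal $O$, the data $(XO,O^TY)$ follow the model with dependence matrix $O^TTO$. This transformation changes neither $\zeta$ nor $(XX^T,XY,Y^TY)$. The risk of an estimator based on these statistics is therefore the same at $T$ and at $O^TTO$.

If $n$ is a power of two, choose $O$ such that the eigenvectors of $O^TTO$ are the normalized columns of a Hadamard matrix. All their entries are $\pm n^{-1/2}$, so every function of $O^TTO$ has constant diagonal. Hence $\Delta(O^TTO)=0$, and part 1 applies.

**Part 3.** For $\eta>0$, take $N=12$, $l=\lceil(200/\eta)^2n\rceil$, and $\theta=n/l$. Then $L\theta=12n\le d/h$ for large $n$. Moreover, $z_B-z_A\ge\theta\ge c\eta^2$ and $54t/\eta<1/3$. Thus (3) gives the lower bound $c\eta^2$.

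For the term $n^{-1/2}$, take $T=I$, $M=\Sigma_0^{1/2}$, $\sigma=0$, and $\sigma_\beta=1$, and compare $\sigma_\alpha^2=d^{-1/2}$ with $\sigma_\alpha^2=0$. The data are a function of $\tilde\beta\sim\mathcal N(0,I+\sigma_\alpha^2\Sigma_0^{-1})$ and of the independent matrix $X$. Their Kullback–Leibler divergence is thus at most $\frac14\|d^{-1/2}\Sigma_0^{-1}\|_F^2\le\frac14$, and their total variation distance is below $1/2$. In the first case $\zeta\ge d^{-1/2}/4$ with probability tending to one, and in the second case $\zeta=0$. Le Cam's two-point bound gives risk at least $cn^{-1/2}$. ∎

## C Analysis of the leverage estimator

Fix a normalized $h$-regular model and $\lambda\in[0,2]$, and drop the index $\lambda$. Let $R=(\hat\Sigma+\lambda)^{-1}$ and $F=X^T\Sigma RX/n$. Then $0\preceq H\preceq I$ and $R,F=O_*(1)$. Derivatives in a direction $\dot X$ are
$$
\begin{aligned}
\dot R&=-\tfrac1nR(\dot XX^T+X\dot X^T)R,\\
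(RX)^{\boldsymbol\cdot}&=R\dot X(I-H)-\tfrac1nRX\dot X^TRX,\\
\dot H&=\tfrac1n\big[(I-H)\dot X^TRX+X^TR\dot X(I-H)\big].
\end{aligned} \tag{4}
$$
For $\lambda=0$, these formulas hold wherever $X$ has full rank. The exceptional set has codimension at least two, so almost every coordinate line avoids it and Lemma 4.1 still applies.

For $Q\in\{R,H,F\}$, (4) gives $\|\dot Q\|_F\le O_*(n^{-1/2})\|\dot X\|_F$. By Lemma 4.1, every deterministic matrix $D$ satisfies
$$
\operatorname{Tr}(DQ)-\mathbb E\operatorname{Tr}(DQ)=O_*(\|D\|_F/\sqrt n). \tag{5}
$$

Define the deterministic quantities
$$
g=\tfrac1n\mathbb E\operatorname{Tr}(\Sigma R),\qquad
g_2=\tfrac1n\mathbb E\operatorname{Tr}(\Sigma^2R),\qquad
\mu=g_2/g^2,\qquad
m=\tfrac1n\operatorname{Tr}\Sigma,
$$
$$
u=\tfrac1n\operatorname{Tr}\big[w\Sigma(w\Sigma+\lambda)^{-1}\big],\qquad
\bar H=gT(I+gT)^{-1},\qquad
r_i=\bar H_{ii},\qquad
\bar r=\tfrac1n\sum_ir_i.
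$$
The bounds on $\hat\Sigma$ and $\hat\Sigma^{-1}$ imply $c\le g,g_2\le C$, and hence $c\le r_i\le1$. Since $\operatorname{Tr}(I-H)\ge n-d$, we also have $h^2\le w\le1$.

**Lemma 13 (Deterministic equivalents).** Up to errors $O(1/n)$, in operator norm for matrices,
$$
\mathbb EH=\bar H,\qquad
\mathbb E[T(I-H)]=\bar H/g,\qquad
\mathbb EF=g_2\bar H/g,\qquad
\mathbb ER=(w\Sigma+\lambda)^{-1},
$$
$$
\mathbb E\hat u=\bar r=u,\qquad mw=\mu u^2+\lambda u.
$$

*Proof.* Let $A\in\{I,\Sigma\}$. Integrating $X_{ai}(ARX)_{aj}$ by parts with (4) and summing over $a$ gives
$$
\tfrac1n\mathbb E[X^TARX]=\mathbb E\big[\tfrac1n\operatorname{Tr}(\Sigma AR)\,T(I-H)\big]-\tfrac1{n^2}\mathbb E[TX^TRA\Sigma RX].
$$
Similarly, integrating $(RX)_{ai}X_{bi}$ by parts and summing over $i$ gives
$$
I-\lambda\mathbb ER=\mathbb E\big[\tfrac1n\operatorname{Tr}(T(I-H))\,R\Sigma\big]-\tfrac1{n^2}\mathbb E[RXTX^TR\Sigma].
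$$
The last term of each identity is $O(1/n)$. By (5), we can replace the normalized traces by their means at the same cost. Up to $O(1/n)$, we obtain
$$
\mathbb EH=gT(I-\mathbb EH),\qquad
\mathbb EF=g_2T(I-\mathbb EH),\qquad
(\mathbb ER)(w\Sigma+\lambda)=I.
$$
These imply the four matrix statements.

Taking traces and using $\operatorname{Tr}H=\operatorname{Tr}(I-\lambda R)$ yields $\mathbb E\hat u=\bar r=u$ and $w=u/g$. Multiplying the last displayed identity by $\Sigma$ and taking the trace yields $wg_2+\lambda g=m$. Hence $mw=w^2g_2+\lambda wg=\mu u^2+\lambda u$, all up to $O(1/n)$. ∎

The next lemma is the main step. It concerns the centered squared norms $\xi_i=\|x_i\|^2-T_{ii}\operatorname{Tr}\Sigma$.

**Lemma 14 (Covariance of norms and leverages).** For deterministic $y\in\mathbb R^n$,
$$
\tfrac1n\sum_iy_i\xi_i=O_*(\|y\|/\sqrt n). \tag{6}
$$
If $\psi\in C^2[0,1]$ satisfies $|\psi'|,|\psi''|\le K$, then
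$$
\frac1n\sum_i\xi_i\big(\psi(H_{ii})-\psi(r_i)\big)=\frac{2\mu}n\sum_ir_i^2\psi'(r_i)+O_*(K/\sqrt n). \tag{7}
$$

*Proof.* The left side of (6) has mean zero and gradient $\frac2nX\operatorname{diag}(y)$, so Lemma 4.1 proves (6). In particular, $\xi_i=O_*(\sqrt n)$.

For (7), we first compute the mean. Integration by parts shows that $\mathbb E[\xi_if(X)]$ is the expected derivative of $f$ in the direction $\dot X=\Sigma x_ie_i^TT$. By (4),
$$
\mathbb E[\xi_i\psi(H_{ii})]=2\,\mathbb E\big[\psi'(H_{ii})\,F_{ii}\,(T(I-H))_{ii}\big].
$$
By (5) and Lemma 13, the entries $H_{ii}$, $F_{ii}$, and $(T(I-H))_{ii}$ are within $O_*(n^{-1/2})$ of $r_i$, $g_2r_i/g$, and $r_i/g$, respectively. The expectation is therefore $2\mu r_i^2\psi'(r_i)+O(K/\sqrt n)$.

It remains to bound the fluctuations. The gradient of the left side of (7) is
$$
\frac2nX\operatorname{diag}\big(\psi(H_{ii})-\psi(r_i)\big)+\frac2{n^2}RX\operatorname{diag}\big(\xi_i\psi'(H_{ii})\big)(I-H).
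$$
The two diagonal matrices have Frobenius norms $O_*(K)$ and $O_*(Kn)$. Since $X=O_*(\sqrt n)$, the gradient has Frobenius norm $O_*(K/\sqrt n)$. Lemma 4.1 concludes the proof. ∎

**Proof of Proposition 7.** The statement about $\hat\Sigma^{-1}$ is the case $\lambda=0$ of Lemma 13 and (5).

For $\hat q$, put $\alpha_\perp=(I-M^+M)\alpha$, so that $Y=X^T\tilde\beta+Z^T\alpha_\perp+\varepsilon$. The vector $\alpha_\perp$ is independent of $\tilde\beta$. Given $\alpha$, the vector $Z^T\alpha_\perp$ is independent of $X$ because $M\alpha_\perp=0$. Conditionally on $X$ and $\tilde\sigma^2=\sigma^2+\|\alpha_\perp\|^2$, we thus have $Y\sim\mathcal N(0,\Omega)$ with
$$
\Omega=\tfrac1nX^T(bI+a\Sigma^{-1})X+\tilde\sigma^2T.
$$
By (A1), we have $s\le C$, $l\sigma_\alpha^2\le C$, and $\sigma_\alpha^2\le1/n$. Hence $\tilde\sigma^2=s+O_*(\sigma_\alpha^2\sqrt l)=s+O_*(n^{-1/2})$ and $\Omega=O_*(1)$. The Gaussian quadratic form $\hat q$ is therefore within $O_*(n^{-1/2})$ of its conditional mean.

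Using $X(I-H)X^T/n=\lambda(I-\lambda R)$, this mean equals
$$
\tfrac\lambda n\operatorname{Tr}\big[(bI+a\Sigma^{-1})(I-\lambda R)\big]+\tfrac{\tilde\sigma^2}n\operatorname{Tr}[T(I-H)]
=\lambda u\,b+w\big(\tfrac dn-u\big)a+ws+O_*(n^{-1/2}),
$$
by Lemma 13 and (5). Finally, $\hat u=u+O_*(1/n)$. ∎

**Proof of Proposition 8.** Let $\bar\xi=\frac1n\sum_i\xi_i$, which is $O_*(1)$ by (6), and let $D=\operatorname{diag}(T_{ii}-1)$. Then
$$
\frac1n\sum_i\|x_i\|^2(H_{ii}-\hat u)
=\frac1n\sum_i\xi_i(H_{ii}-r_i)+\frac1n\sum_i\xi_i(r_i-\bar r)+\bar\xi(\bar r-\hat u)+m\operatorname{Tr}(DH).
$$
We treat the four terms in turn.

- The first is $\frac{2\mu}n\sum_ir_i^2+O_*(n^{-1/2})$ by (7).
- The second is $O_*(\Delta(T)/\sqrt n)$ by (6), because $\delta(\bar H)\le g\Delta(T)$.
- The third is $O_*(1/n)$.
- For the fourth, note that $\operatorname{Tr}D=0$ and $\|D\|_F=\delta(T)$. By (5) and Lemma 13, $\operatorname{Tr}(DH)=\sum_iD_{ii}(r_i-\bar r)+O_*(\delta(T)/\sqrt n)$. The sum is at most $g\,\delta(T)\Delta(T)$ in absolute value.

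Furthermore, $\frac1n\sum_iH_{ii}^2=\frac1n\sum_ir_i^2+O_*(n^{-1/2})$ and $\frac1n\operatorname{Tr}\hat\Sigma=m+\bar\xi/n$. Both quantities have reciprocals $O_*(1)$, because $\frac1n\sum_iH_{ii}^2\ge\hat u^2$ and $\hat\Sigma^{-1}=O_*(1)$. It follows that $\hat\mu=\mu+O_*(n^{-1/2}+\rho(T))$. The last identity of Lemma 13 transfers this bound to $\hat w$. ∎

**Proof of Theorem 10.** We may assume that $n$ is large. Let $\Lambda$ be the matrix with rows $(\lambda u_\lambda,\ w_\lambda(\frac dn-u_\lambda),\ w_\lambda)$ for $\lambda=0,1,2$. Its entries are bounded, and we claim that $|\det\Lambda|\ge c$.

With $\kappa_\lambda=\lambda/w_\lambda$, row $\lambda$ divided by $w_\lambda$ equals
$$
\Big(\frac{d\kappa_\lambda}n\int\frac{t\,d\nu(t)}{t+\kappa_\lambda},\ \ \frac{d\kappa_\lambda}n\int\frac{d\nu(t)}{t+\kappa_\lambda},\ \ 1\Big).
$$
Since $\kappa_0=0$, expanding along the first row and symmetrizing gives
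$$
|\det\Lambda|=w_0w_1w_2\,\frac{d^2}{n^2}\,\frac{\kappa_1\kappa_2|\kappa_1-\kappa_2|}2
\iint\frac{(t-t')^2\,d\nu(t)\,d\nu(t')}{(t+\kappa_1)(t+\kappa_2)(t'+\kappa_1)(t'+\kappa_2)}.
$$
We have $\kappa_1,\kappa_2\in[1,2/h^2]$, so the integral is at least $c$ by (A3). The matrix $\hat K=X^TX/n$ has $n-d$ zero eigenvalues, and $I-H_\lambda=\lambda(\hat K+\lambda)^{-1}$ for $\lambda>0$. Therefore
$$
\frac1{\kappa_1}-\frac1{\kappa_2}=\frac1n\mathbb E\operatorname{Tr}\big[T(\hat K+1)^{-1}(\hat K+2)^{-1}\big]\ge\frac{h^2}2,
$$
which proves the claim.

The estimator is a function of the ten statistics $(\hat u_\lambda,\hat w_\lambda,\hat q_\lambda)_{\lambda=0,1,2}$ and $\frac1d\operatorname{Tr}\hat\Sigma^{-1}$. By Propositions 7 and 8, they are within $O_*(n^{-1/2}+\rho(T))$ of the point given by $u_\lambda$, $w_\lambda$, $\Lambda(b,a,s)^T$, and $\tau/w_0$. At that point, the function equals $\zeta^*=a\tau/(b+a\tau)$.

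Since $\|\Lambda^{-1}\|\le C$ and $b+a\tau\ge h$, the function is $C$-Lipschitz on a ball of radius $c$ around this point. It takes values in $[0,1]$, so $|\zeta^{\mathrm{lev}}-\zeta^*|$ is at most $C$ times the error of the statistics, inside the ball and outside it.

Finally, $\|\beta\|^2=\frac dnb+O_*(n^{-1/2})$ and $\|\tilde\beta-\beta\|^2=\frac dna\tau+O_*(n^{-1/2})$. The same Lipschitz argument gives $\zeta=\zeta^*+O_*(n^{-1/2})$. ∎

## D Proof of Theorem 12

We keep the notation of Appendix C. By the last step in the proof of Proposition 8 and the proof of Theorem 10, it suffices to show that $\check\mu-\mu\to0$ in probability for $\lambda=0,1,2$.

Define $A$ and $v$ like $\hat A$ and $\hat v$, with $r_i$ in place of $H_{ii}$. Put
$$
J=v^TA^{-1}v,\qquad e=\frac1n\sum_i(\xi_i-\bar\xi)\phi(r_i).
$$
Since $T_{ii}=1$, we have $\|x_i\|^2-\operatorname{Tr}\hat\Sigma=\xi_i-\bar\xi$. The first two derivatives of each coordinate of $\phi$ are bounded by $k^2$ on $[0,1]$. By (7) and $H_{ii}-r_i=O_*(n^{-1/2})$, each of
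$$
\hat A-A,\qquad\hat v-v,\qquad\hat p-2\mu v-e
$$
is $O_*(k^3n^{-1/2})$. Moreover, $\|A^{-1}\|,\|\hat A^{-1}\|\le k$, $\|v\|\le k^2$, and $e=O_*(k)$. As $k$ is logarithmic in $n$,
$$
\hat v^T\hat A^{-1}\hat p=2\mu J+v^TA^{-1}e+o_P(1),
\qquad
\hat v^T\hat A^{-1}\hat v=J+o_P(1).
$$
For deterministic $y\in\mathbb R^k$, (6) gives $y^Te=O_*((y^TAy)^{1/2})$. Taking $y=A^{-1}v$ shows that $v^TA^{-1}e=O_*(\sqrt J)$. It therefore remains to prove that $J\to\infty$.

Suppose that $J\le J_0$ along a subsequence. Pass to a further subsequence along which $g\to g_\infty>0$ and the empirical distribution of the $r_i$ converges to a law $P$ on $[c,1]$. The maps $g\mapsto r_i(g)$ are uniformly Lipschitz, so $P$ is also the limiting distribution of the $r_i(g_\infty)$.

Any fixed polynomial $\psi$ with $\psi(0)=0$ eventually equals $y^T\phi$ with $\|y\|$ fixed. Taking limits in the Cauchy–Schwarz inequality $(y^Tv)^2\le J\,y^TAy$ yields
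$$
\Big(\int t^2\psi'(t)\,dP\Big)^2\le J_0\int\psi^2\,dP.
$$
These polynomials are dense in $C^1[c,1]$, so the inequality holds on that whole space. Substituting $\psi(t)=\chi(t)/t^2$, for which $t^2\psi'=\chi'-2\chi/t$, gives
$$
\Big|\int\chi'\,dP\Big|\le C\big(1+\sqrt{J_0}\big)\Big(\int\chi^2\,dP\Big)^{1/2}
\qquad\text{for all }\chi\in C_c^1(\mathbb R).
$$
A bound of this form holds if and only if $P$ has finite Fisher information (Huber, 1981, Chapter 4, Theorem 4.2). This contradicts the assumption. ∎
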